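\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Second order Bayes risk for a coherent system]{The second order Bayes risk in sequential estimation of the reliability of a coherent system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the second order term of the smallest Bayes risk with which the reliability of a coherent system can be estimated from $m$ sequentially allocated component tests. The loss is quadratic and the components have independent beta priors with arbitrary parameters. The term has order $m^{-2}$, $m^{-2}\log m$ or $m^{-(4+2\alpha)/3}$ according as a boundary exponent $\alpha$ of the prior is larger than, equal to or smaller than one. Its constant is identified in each case, in the last one through an optimal stopping problem for a Poisson process. A single index scheme, which does not use $m$, attains all three constants.
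\end{abstract}

\maketitle

\section{Introduction}
When the reliability of a system is estimated by testing its components, the accuracy depends on how a limited number $m$ of tests is shared among them. Berry \cite{berry} studied allocations fixed in advance. The best sequential allocation can be computed by dynamic programming, as Hardwick and Stout \cite{hs} did for two components, but the number of states grows quickly with the size of the system. One therefore looks for an expansion of the optimal risk and for simple schemes that attain it. First order results for a product of means were given by Rekab \cite{rekab}. Benkamra, Terbeche and Tlemcani \cite{btt} considered parallel-series systems with beta priors, and their main theorem states a limit for $m$ times the Bayes risk of a hybrid two-stage scheme. Second order bounds and designs were later studied for a product of parameters, that is, for a series system or its dual, by the same authors \cite{btt2} and by Song \cite{song}.

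We treat every coherent system and all beta priors, and we determine the second order term of the optimal risk together with its constant. The term has order $m^{-2}$ when the prior puts little mass near the relevant faces of the parameter cube. For uniform priors its order is $m^{-2}\log m$, and for Jeffreys priors it is $m^{-5/3}$. To our knowledge these two regimes are new even for two components in series, and no second order expansion was available for general parallel-series systems. The leading term also corrects the constant stated in \cite{btt}; see Remark \ref{rem:ps}.

Several ideas come from earlier work. The use of Lagrange's identity and of posterior martingales follows \cite{btt}. Second order analysis of Bayes sequential estimation and allocation in regular cases is found in \cite{alvo,wood,wh}. Sampling the population with the largest ratio of estimated standard deviation to sample size is a familiar rule. Carpentier and Munos \cite{cm} analysed a version of it for stratified means, and obtained the minimax rate $m^{-4/3}$, up to a logarithm, using Bernoulli parameters of order $m^{-2/3}$. The same scale governs our problem. Bayes sequential estimation of a Poisson rate was studied in \cite{ef}, and our correction of the index is of Gittins type \cite{gittins}.

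Section \ref{s2} introduces the scheme, proves bounds valid for all priors, and settles the regimes $m^{-2}$ and $m^{-2}\log m$ (Theorem \ref{th1}). Section \ref{s3} settles the remaining priors (Theorem \ref{th2}).

\section{Sequential scheme for a coherent system}
\label{s2}
\subsection{Preliminaries for a coherent system}
A coherent system of $n\geq2$ independent components is given by a nondecreasing function from $\{0,1\}^n$ to $\{0,1\}$ that depends on every coordinate. The multilinear extension $h(p)$ of this function is the system reliability when the component reliabilities are $p=(p_1,\dots,p_n)$. Write $h_k=\partial_kh$ and $h_{jk}=\partial_j\partial_kh$, and put
\[
q_k=1-p_k,\quad v_k=p_kq_k,\quad \sigma_k=h_k\sqrt{v_k},\quad S=\sum_k\sigma_k,\quad w_k=\frac{\sigma_k}{S}.
\]
The function $h_k$ is multilinear and free of $p_k$. It equals $0$ or $1$ at each vertex, and $1$ at some vertex, so $\prod_{j\ne k}v_j\le h_k\le1$.

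The $p_k$ have independent $\mathrm{Beta}(a_k,b_k)$ priors, with $a_k,b_k>0$. Let $\beta_k=\Gamma(a_k)\Gamma(b_k)/\Gamma(a_k+b_k)$, $r_k=a_k+b_k$, $r=\sum r_k$ and $a_*=\min_k\min(a_k,b_k)$.

Give the face $\{p_k=0\}$ of the cube the exponent $a_k$, and the face $\{p_k=1\}$ the exponent $b_k$. A face is \emph{active} if $h$ is not constant on it. Active faces exist because $n\ge2$. Define
\[
\alpha=\text{the smallest exponent of an active face},
\]
and call the active faces of exponent $\alpha$ \emph{critical}. For an active face $f$, let $i(f)$ be the coordinate that it fixes and $S_f$ the restriction of $S$ to $f$. Then $S_f$ is a positive function of the other coordinates on $(0,1)^{n-1}$. Let $u(p)$ be the distance from $p$ to the union of the active faces. It is a concave function.

Given $p$, each component has its own infinite sequence of independent Bernoulli outcomes. At each time $t=0,1,\dots$ a \emph{design} selects a component and observes its next outcome. The selection may use the history $\mathcal F_t$, which includes any independent randomization. Given $\mathcal F_t$, the $p_k$ are independent with laws $\mathrm{Beta}(A_k(t),B_k(t))$, where $A_k-a_k$ and $B_k-b_k$ count successes and failures. The same holds at bounded stopping times. Put
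\[
N_k=A_k+B_k,\quad \hat p_k=\frac{A_k}{N_k},\quad M_t=\sum_kN_k(t)=t+r,\quad M=M_m.
\]
We write $E_t$ and $\Var_t$ for posterior mean and variance. A hat denotes evaluation at $\hat p$, and
\[
\bar\sigma_k(t)=E_t\sigma_k,\qquad g_k=\hat h_k/N_k,\qquad g=\sum_kg_k.
\]
Under quadratic loss the Bayes risk of a design is $R_m=E[\Var_mh]$. Let $R_m^*$ be its minimum over all designs, which is attained by backward induction. The letters $c,C$ denote positive constants that do not depend on $m$, on $p$ or on the data.

\begin{lemma}
For $p,p'\in(0,1)^n$ put
\[
\mu=\prod_j\Big(1+\frac{|p_j'-p_j|}{v_j}\Big),\qquad
Z(p,p')=\prod_j\max\Big(\frac{p_j'q_j}{p_jq_j'},\frac{p_jq_j'}{p_j'q_j}\Big).
\]
Then, with functions evaluated at $p$ unless indicated,
\begin{gather}
v_jv_kh_{jk}^2\le h_jh_k,\qquad S^2/v_k\le C/u,\label{struct}\\
h_k(p')\le\mu h_k,\quad \sigma_k(p')\le\mu\sigma_k,\quad u(p')\le\mu u,\quad w_k(p')\le Z(p,p')w_k,\label{ratio}\\
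|\sigma_k(p')-\sigma_k|\le\mu\sum_j\sqrt{h_jh_k}\,\frac{|p_j'-p_j|}{\sqrt{v_j}}.\label{lip}
\end{gather}
\end{lemma}

\begin{proof}
A nonnegative affine function $\varphi$ of $p_j\in[0,1]$ satisfies $v_j|\varphi'|\le\varphi$. Hence $v_j|h_{jk}|\le h_k$ and $v_k|h_{jk}|\le h_j$, which gives the first inequality. If $\{p_k=0\}$ is inactive, then $h_j\le p_k$ for $j\neq k$, so $S^2\le n^2p_k$. If it is active, then $p_k\ge u$. In both cases $S^2/p_k\le n^2/u$. The same bound holds for $S^2/q_k$, and \eqref{struct} follows.

Replacing $p_j$ by $p_j'$ multiplies $\varphi$, and also $\sqrt{v_j}$, by a number between $p_j'/p_j$ and $q_j'/q_j$. This proves \eqref{ratio}. For \eqref{lip}, write
\[
\sigma_k(p')-\sigma_k=h_k(p')\big(\sqrt{v_k'}-\sqrt{v_k}\big)+\sqrt{v_k}\big(h_k(p')-h_k\big).
\]
The first term is at most $\mu h_k|p_k'-p_k|/\sqrt{v_k}$ in absolute value. In the second, change the coordinates $j\ne k$ one at a time. Before the $j$th change, the coordinates $j$ and $k$ still equal $p_j$ and $p_k$, so \eqref{struct} and \eqref{ratio} bound the slope by $\mu\sqrt{h_jh_k/(v_jv_k)}$.
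\end{proof}

\begin{lemma}
\label{lem:mom}
Fix $\gamma\ge1$. For any design, at any bounded stopping time, $N_k\hat v_k\ge a_*/2$ and the posterior $L^\gamma$ norm satisfies
\begin{gather*}
\|p_k-\hat p_k\|_\gamma^2\le C\hat v_k/N_k,\qquad \|\varphi\|_\gamma\le C\hat\varphi\quad(\varphi=h_k,\sigma_k,S,u),\\
\|\sigma_k-\hat\sigma_k\|_\gamma^2\le CN_kg_kg.
\end{gather*}
Moreover $|\bar\sigma_k-\hat\sigma_k|\le Cg_k/\sqrt{\hat v_k}$.
\end{lemma}

\begin{proof}
Drop the index $k$. We have $N\hat v=AB/(A+B)\ge a_*/2$. Write $p=X/(X+Y)$ with independent gamma variables of shapes $A$ and $B$. The sum $X+Y$ is independent of $p$ and has mean $N$. All cumulants of $X$ are proportional to $A\ge a_*$, so $\|X-A\|_\gamma\le C\sqrt A$. Therefore
\[
N\|p-\hat p\|_\gamma\le\|\hat q(X-A)-\hat p(Y-B)\|_\gamma\le C\sqrt{N\hat v}.
\]
In particular $|p-\hat p|/\hat v$ has bounded moments of every order. The other norm bounds follow from H\"older's inequality and from \eqref{ratio} and \eqref{lip} with base point $\hat p$. For the last assertion, take posterior means in
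\[
2\sqrt{\hat v}\,(\sqrt v-\sqrt{\hat v})=(v-\hat v)-(\sqrt v-\sqrt{\hat v})^2.
\]
Both terms on the right have mean $O(1/N)$, and $h_k$ is independent of $p_k$ with mean $\hat h_k$.
\end{proof}

\subsection{The Bayes risk}
From now on the time is $m$ unless another time is shown. Put $\omega_k=\Var_mp_k=\hat v_k/(N_k+1)$, so that $E_mv_k=N_k\omega_k$. For $D\subset\{1,\dots,n\}$ put $c_D=(\partial_Dh(\hat p))^2\prod_{k\in D}\omega_k$, where $\partial_D$ is the mixed derivative in the coordinates of $D$. The Taylor expansion of a multilinear function at $\hat p$ is orthogonal under the posterior. Hence
\[
\Var_mh=\sum_{D\ne\emptyset}c_D,\qquad \frac{U_k}{N_k}=\sum_{D\ni k}c_D,\qquad\text{where }U_k=E_m\sigma_k^2\ge c\hat\sigma_k^2.
\]
For $j\ne k$, \eqref{struct} and Lemma \ref{lem:mom} give
\begin{equation}
\label{pair}
\sum_{D\ni j,k}c_D=\frac{E_m[v_jv_kh_{jk}^2]}{N_jN_k}\le Cg_jg_k.
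\end{equation}
Introduce the quadratic form
\[
\mathcal D(y)=\sum_k\frac{y_k^2}{N_k}-\frac{(\sum_ky_k)^2}{M}=\min_\lambda\sum_k\frac{(y_k-\lambda N_k)^2}{N_k},
\]
and put
\begin{gather*}
L_k=\frac{(\sigma_k-SN_k/M)^2}{N_k},\qquad L=\sum_kL_k=\mathcal D(\sigma),\\
d_k=E_mL_k,\qquad d=E_mL,\qquad I=\sum_{|D|\ge2}(|D|-1)c_D.
\end{gather*}
We obtain the exact formula
\begin{equation}
\label{exact}
R_m=\frac{E[S^2]}{M}+E[\ell],\qquad \ell=d-I.
\end{equation}

The size of $\ell$ will be measured by the functions
\[
G_s(p)=\frac1{s^2u(p)+s^{4/3}}\quad(s>0),\qquad G=G_M(p),\qquad\hat G=G_M(\hat p).
\]
At any time, and for any constant $K$,
\begin{equation}
\label{env}
\hat\sigma_k/N_k\le K\hat S/s\quad\Longrightarrow\quad g_k^2\le C_KG_s(\hat p).
\end{equation}
Indeed, the hypothesis says $g_k^2\hat v_k\le K^2\hat S^2/s^2$. By \eqref{struct} this gives $g_k^2\le C/(s^2\hat u)$. Since $\hat v_k\ge c/N_k\ge cg_k$, it also gives $g_k^3\le C/s^2$. We also record the following consequence of the triangle inequality in $L^2$:
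\begin{equation}
\label{tri}
g_k\sqrt{\hat v_k}\le C\sqrt{U_k}/N_k\le C\big(\sqrt{d/N_k}+1/M\big).
\end{equation}

The next lemma shows that no design can offset a large $d$ by a large $I$.

\begin{lemma}
\label{lem:coer}
For every design, $g^2\le C(d+\hat G)$ and $\ell\ge cd-C\hat G$.
\end{lemma}

\begin{proof}
Let $D_0$ be the set of $k$ with $\sqrt{U_k}>4n(E_mS^2)^{1/2}N_k/M$. For $k\in D_0$ the triangle inequality gives
\[
d_k\ge\Big(1-\frac1{2n}\Big)\frac{U_k}{N_k}\ge cg_k^2N_k\hat v_k\ge cg_k^2.
\]
For $k\notin D_0$, Lemma \ref{lem:mom} and \eqref{env} give $g_k^2\le C\hat G$. This proves the first bound. In the sum defining $I$, use $|D|-1\le(1-1/n)|D|$ when $D\subset D_0$, and \eqref{pair} otherwise. Then
\[
I\le\Big(1-\frac1n\Big)\sum_{k\in D_0}\frac{U_k}{N_k}+Cg\sqrt{\hat G}\le\frac{2n-2}{2n-1}\,d+C\sqrt{d\hat G}+C\hat G,
\]
which implies the second bound.
\end{proof}

\subsection{Asymptotics for the Bayes risk}
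\label{ss:Q}
Put
\[
\rho_m=\begin{cases}m^{-2},&\alpha>1,\\ m^{-2}\log m,&\alpha=1,\\ m^{-(4+2\alpha)/3},&\alpha<1,\end{cases}
\qquad\qquad dQ_m=\frac{G}{E[G]}\,dP.
\]
The measure $Q_m$ changes the prior, but not the law of the outcomes given $p$.

If $\alpha>1$, then $M^2E[G]\to E[1/u]<\infty$, and $Q_m$ converges in total variation to a measure equivalent to $P$.

If $\alpha\le1$, let $\mathcal C_f$ be the set of points strictly closer to the active face $f$ than to any other active face. For $f=\{p_i=0\}$, write $p_{-i}$ for the other coordinates. Given $p_{-i}$, the set $\mathcal C_f$ is an interval of values of $p_i$ starting at $0$, on which $G\,dP$ has density
\begin{equation}
\label{dens}
\frac{p_i^{a_i-1}q_i^{b_i-1}}{\beta_iM^2(p_i+M^{-2/3})}.
\end{equation}
Integration and dominated convergence give the following facts. A noncritical face has $E[G;\mathcal C_f]=o(\rho_m)$. For a critical face,
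\begin{equation}
\label{mass}
\frac{E[G;\mathcal C_f]}{\rho_m}\to\frac2{3\beta_i}\quad(\alpha=1),\qquad
\frac{E[G;\mathcal C_f]}{\rho_m}\to\frac1{\beta_i}\int_0^\infty\frac{z^{\alpha-1}}{1+z}\,dz\quad(\alpha<1).
\end{equation}
Under $Q_m(\cdot\mid\mathcal C_f)$ the law of $p_{-i}$ converges in total variation to its prior, and $p_i\to0$ in probability. The variable $M^{2/3}p_i$ tends to infinity in probability if $\alpha=1$, and has a limit law on $(0,\infty)$ if $\alpha<1$.

We adopt the following conventions. If $\alpha>1$, statements in probability refer to $Q_m$, and ``$k\ne i$'' means every $k$. If $\alpha\le1$, they refer to $Q_m(\cdot\mid\mathcal C_f)$ for a critical face $f=\{p_i=0\}$. Faces $\{p_i=1\}$ are covered by exchanging successes and failures, which preserves the risk and the designs defined below. We write $X\lesssim Y$ if $X/Y$ is bounded in probability, and $X\asymp Y$ if also $Y\lesssim X$. For quantities depending on $t$, this refers to the supremum of the ratio over the stated range.

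In all cases $E[G]\asymp\rho_m$. Thus $X\ge0$ and $E[X]=O(\rho_m)$ imply $X\lesssim G$. If $X/G$ is bounded in $L^2(Q_m)$ and $Q_m(\mathcal E_m)\to0$, then $E[X;\mathcal E_m]=o(\rho_m)$. The latter applies to $X=\hat G$ under any design, because $1/G_M$ is concave and $G_M$ is convex, so that
\begin{equation}
\label{jensen}
E[\hat G^2/G]\le E[\hat G]\le E[G].
\end{equation}

Let $\nu_k=Mw_k$ be the ideal sample sizes. When $\alpha\le1$ we have $S\asymp h_i\asymp1$, $\sigma_i\asymp\sqrt{p_i}$ and $\sigma_k\gtrsim p_i\gtrsim M^{-2/3}$. Hence, for every $\alpha$ and $k$,
\begin{equation}
\label{ideal}
\nu_k\to\infty,\qquad v_k\nu_k\gtrsim1,\qquad \frac{h_k}{\nu_k}=\frac{S}{M\sqrt{v_k}}\lesssim\sqrt G,
\end{equation}
and $v_k\nu_k\to\infty$ if $\alpha\ge1$. Three further facts hold under every design.
\begin{itemize}
\item[(F1)] For $k\ne i$, $\inf_t\hat v_k(t)\gtrsim1$, and $\hat p_k-p_k\to0$ whenever $N_k\to\infty$.
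\item[(F2)] If $N_k(t_0)\gtrsim\nu_k$, then $|\hat p_k(t)-p_k|\lesssim\sqrt{v_k/\nu_k}$ for $t\ge t_0$. If $\alpha\ge1$ and $N_k(t)/\nu_k\to1$ uniformly on $[t_0,m]$, then the oscillation of $\hat p_k$ on $[t_0,m]$ is $o_P(\sqrt{v_k/\nu_k})$.
\item[(F3)] If $\alpha\le1$, then $A_i(t)\asymp1+p_iN_i(t)$ and $B_i(t)\asymp N_i(t)$ for $t\ge0$.
\end{itemize}
Fact (F1) follows from the strong law and convergence in total variation. For the others, note that given $p$ the sample means $\bar X_l$ of component $k$ form a reversed martingale. Doob's inequality gives
\[
E\Big[\sup_{l_0\le l\le l_1}(\bar X_l-\bar X_{l_1})^2\Bigm|p\Big]\le4v_k\Big(\frac1{l_0}-\frac1{l_1}\Big),\qquad l_0\le l_1\le\infty,
\]
where $\bar X_\infty=p_k$. The posterior mean differs from the sample mean by at most $r_k/N_k$, and (F2) follows. For (F3), take $l_0=\lceil K/p_i\rceil$. With probability at least $1-16/K$ we have $|\bar X_l/p_i-1|\le1/2$ for all $l\ge l_0$. For smaller $l$, $A_i$ lies between $a_i$ and its value at $l_0$. This proves the claim on $A_i$. The claim on $B_i=N_i-A_i\ge b_i$ follows because $p_i\to0$.

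Now define
\begin{equation}
\label{Phi}
\Phi=S^2\sum_k\frac{(1-2p_k)^2}{4v_k}+\sum_{j<k}\frac{v_jv_kh_{jk}^2}{w_jw_k}-\sum_k\frac{v_k(\partial_kS)^2}{w_k}.
\end{equation}
Put $\Psi=u\Phi$ if $\alpha>1$, and $\Psi=S^2/4$ if $\alpha=1$.

\begin{lemma}
\label{lem:local}
Let $\alpha\ge1$. Then $\Psi$ is bounded. For any sequence of designs with $E[L]=O(\rho_m)$, we have $\hat G/G\to1$ in probability and
\[
\ell=\mathcal D(\bar\sigma)+G\,(\Psi+o_P(1)).
\]
\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}
\label{diff}
\sum_{j,k}\frac{v_k(\partial_k\sigma_j)^2}{w_jw_k}=S^2\sum_k\frac{(1-2p_k)^2}{4v_k}+2\sum_{j<k}\frac{v_jv_kh_{jk}^2}{w_jw_k}.
\end{equation}
By \eqref{struct}, each term of the last sum is at most $S^2/\sqrt{v_jv_k}$, so \eqref{diff} is at most $C/u$. Also $(\partial_kS)^2\le\sum_j(\partial_k\sigma_j)^2/w_j$. Hence $|\Phi|\le C/u$.

The hypothesis, \eqref{jensen} and Lemma \ref{lem:coer} give $L,d,g^2\lesssim G$. We have
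\[
\ell=\mathcal D(\bar\sigma)+V-I,\qquad V=\sum_k\frac{\Var_m\sigma_k}{N_k}-\frac{\Var_mS}{M},
\]
and
\begin{equation}
\label{theta}
L_k=\frac{S\sigma_k}{M}\cdot\frac{(1-N_k/\nu_k)^2}{N_k/\nu_k}.
\end{equation}

Suppose that $\alpha>1$. Then $G\asymp M^{-2}$, so \eqref{theta} gives $N_k/M-w_k\to0$, and $\hat p-p\to0$. For a bounded function $\varphi$ that is smooth in the open cube, the remainder of the linear expansion at $\hat p$ is $O(|p'-\hat p|^2)$ for all $p'$, uniformly for $\hat p$ in a compact subset of the open cube. Lemma \ref{lem:mom} therefore gives
\[
M\Var_m\varphi=\sum_k\frac{v_k(\partial_k\varphi)^2}{w_k}+o_P(1).
\]
Apply this to each $\sigma_j$ and to $S$. By its definition, $M^2I$ equals the middle sum of \eqref{Phi} up to $o_P(1)$. With \eqref{diff} we get $M^2(V-I)=\Phi+o_P(1)$, which proves the lemma in this case.

Suppose that $\alpha=1$. Then $M^2p_iG\to1$ and $G=o_P(\sqrt{p_i}/M)$. By \eqref{theta}, $N_i/\nu_i\to1$. Hence $\hat p_i/p_i\to1$, $N_i\hat v_i\to\infty$ and $\hat G/G\to1$. For $k\ne i$, the inequalities $p_i\lesssim\sigma_k\le\sqrt{N_kL}+SN_k/M$ give
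\[
1\lesssim\Big(\frac{N_k}{M^2p_i^3}\Big)^{1/2}+\frac{N_k}{Mp_i}.
\]
Both denominators tend to infinity, so $N_k\to\infty$, and \eqref{tri} yields $g_k=o_P(\sqrt G)$. By \eqref{pair}, $I=o_P(G)$. By Lemma \ref{lem:mom} and $N_i/M\to0$, we get $V=\Var_m(\sigma_i)/N_i+o_P(G)$. Independence gives
\[
\Var_m\sigma_i=E_m[h_i^2]\Var_m\sqrt{v_i}+(E_m\sqrt{v_i})^2\Var_mh_i.
\]
The last term is at most $N_i\omega_i\Var_mh_i\le N_iI$, and $E_m[h_i^2]=h_i^2+o_P(1)$. Finally,
\[
\sqrt{N_i+1}\,\big(\sqrt{v_i}-\sqrt{\hat v_i}\big)=\frac{p_i-\hat p_i}{\sqrt{\omega_i}}\cdot\frac{1-p_i-\hat p_i}{1+\sqrt{v_i/\hat v_i}}.
\]
Under the posterior, the first factor has mean $0$, variance $1$ and bounded fourth moment. The second is bounded, and tends to $1/2$ in probability as $\hat p_i\to0$ and $N_i\hat v_i\to\infty$. Thus $N_i\Var_m\sqrt{v_i}\to1/4$, and
\[
V-I=\frac{h_i^2}{4\nu_i^2}+o_P(G)=G\Big(\frac{S^2}4+o_P(1)\Big).\qedhere
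\]
\end{proof}

\subsection{An index sequential design}
\label{ss:design}
Fix a function $\psi$ on $[a_*,\infty)$ such that
\begin{equation}
\label{adm}
A\le\psi(A)\le A+C.
\end{equation}
The choice $\psi(A)=A$ will be enough when $\alpha\ge1$. At each time $t$ the design performs two steps.
\begin{description}
\item[Step one] For each component compute
\[
\tilde\sigma_k(t)=\frac{\hat h_k\sqrt{\psi(A_k)\psi(B_k)}}{N_k},\qquad J_k(t)=\frac{\tilde\sigma_k(t)}{N_k(t)}.
\]
\item[Step two] Test a component whose index $J_k(t)$ is largest.
\end{description}
The design does not depend on $m$, and we let it run indefinitely. Put $\Lambda=\max_kJ_k$, $\tilde S=\sum_k\tilde\sigma_k$ and $Z(t)=Z(p,\hat p(t))$. We first list four properties.

Since $1/A_k+1/B_k=1/(N_k\hat v_k)$, \eqref{adm} and Lemma \ref{lem:mom} give, at all times,
\begin{equation}
\label{bias}
\hat\sigma_k\le\tilde\sigma_k\le C\hat\sigma_k,\qquad
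|\tilde\sigma_k-\hat\sigma_k|+|\bar\sigma_k-\hat\sigma_k|\le\frac{Cg_k}{\sqrt{\hat v_k}}\le\frac{C\hat h_k}{\sqrt{N_k}}.
\end{equation}
Next, $\Lambda(t)\ge\tilde S(t)/M_t$. Hence, by \eqref{ratio}, if $k$ is selected at time $t$ then
\begin{equation}
\label{sel}
N_k(t)\le M_t\tilde\sigma_k(t)/\tilde S(t)\le CM_tZ(t)w_k.
\end{equation}
For $s\ge r_*=\min_kr_k$, let $T_s$ be the first time at which the selected component has $N_k\ge s$. Then $T_{r_*}=0$ and $N_k(T_s)\le\max(r_k,s+1)$ for all $k$. With \eqref{env} this gives
\begin{equation}
\label{Ts}
s\le M_{T_s}\le C_0s,\qquad\Lambda(T_s)\le\tilde S(T_s)/s,\qquad g(T_s)^2\le CG_s(\hat p(T_s)).
\end{equation}
Finally, let $t_0<t_1$ and $\lambda=\min_{t_0\le t<t_1}\Lambda(t)$. If $k$ is selected at some time in $[t_0,t_1)$, then
\begin{equation}
\label{track}
\min_{t_0\le t<t_1}\tilde\sigma_k(t)\le\lambda N_k(t_1)\le\lambda+\max_{t_0\le t<t_1}\tilde\sigma_k(t).
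\end{equation}
For the left inequality use a time at which $\Lambda=\lambda$. For the right one use the last selection of $k$ before $t_1$. If every component is selected in $[t_0,t_1)$ and $t_1$ is large, summation over $k$ also shows that $\lambda\le C/M_{t_1}$.

\subsection{Asymptotic optimality}
The next two lemmas hold for every $\alpha$. The first controls the loss on the whole cube, including the edges and corners where several ideal sample sizes are small.

\begin{lemma}
\label{lem:dom}
For the index design, $L/G$ is bounded in $L^2(Q_m)$. In particular $E[L]=O(\rho_m)$.
\end{lemma}

\begin{proof}
Choose $c_0\le1/(2n)$ smaller than the reciprocal of the constant in \eqref{sel}, and put
\begin{gather*}
\xi(t)=\sum_k\frac{(\tilde\sigma_k(t)-\sigma_k)^2}{N_k(t)},\\
Y=\frac1{M^2}+\max_{t<m}\Big(\frac{M_t}M\Big)^2\xi(t)\,\mathbf 1\Big\{Z(t)\ge\frac{c_0M}{M_t}\Big\}.
\end{gather*}
We first show that $L\le CY$ for large $m$. Let $t<m$ be the last time at which $k$ is selected, so that $N_k=N_k(t)+1$. If $SN_k(t)/M>\sigma_k$, then \eqref{sel} forces $Z(t)\ge c_0M/M_t$. Moreover, \eqref{sel} and $|\tilde S(t)-S|\le\sqrt{M_t\xi(t)}$ give
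\[
\frac{SN_k(t)}M-\sigma_k\le\frac{M_t}M\Big(\frac{SN_k(t)}{M_t}-\sigma_k\Big)\le\frac{2M_t}M\sqrt{N_k(t)\xi(t)}.
\]
Consequently
\begin{equation}
\label{over}
SN_k/M-\sigma_k\le C\sqrt{N_kY}.
\end{equation}
This also holds if $k$ is never selected, since then $N_k=r_k$.

The left sides of \eqref{over} sum to zero. Hence $\sigma_j\le SN_j/M+C\sqrt{MY}$ for all $j$. Take $j$ with $N_j\ge M/n$, and let $t$ now be its last selection time. Then $M_t\ge N_j-1\ge M/(2n)$. Since $Z(t)\ge1$, it follows that $\xi(t)\le CY$, and
\[
\Lambda(t)=\frac{\tilde\sigma_j(t)}{N_j-1}\le\frac SM+C\sqrt{Y/M}.
\]
For every $k$ we deduce
\[
\sigma_k\le N_k\Lambda(t)+\sqrt{N_k\xi(t)}\le SN_k/M+C\sqrt{N_kY}.
\]
Together with \eqref{over}, this proves $L\le CY$.

Now fix $s\ge r_*$ and write $T=T_s$. The processes $\bar\sigma_k(t)$ and $\hat h_k(t)=E_th_k$ are martingales, and $N_k(t)\ge N_k(T)$ for $t\ge T$. By \eqref{bias}, Doob's inequality, Lemma \ref{lem:mom} and \eqref{Ts},
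\begin{equation}
\label{xi}
E_T\Big[\sup_{t\ge T}\xi(t)^6\Big]\le Cg(T)^{12}\le CG_s(\hat p(T))^6.
\end{equation}
To control $Z$, consider the convex function
\[
\varphi(p')=\sum_j\bigg[\frac{p_j'}{\hat p_j(T)}+\frac{q_j'}{\hat q_j(T)}+\Big(\frac{\hat p_j(T)}{p_j'}\Big)^{a_*/2}+\Big(\frac{\hat q_j(T)}{q_j'}\Big)^{a_*/2}\bigg].
\]
The formula for beta moments gives $E_T\varphi(p)\le C$. For $t\ge T$, Jensen's inequality gives $\varphi(\hat p(t))\le E_t\varphi(p)$. Also $Z(t)\le[\varphi(p)\varphi(\hat p(t))]^C$. Markov's inequality and the maximal inequality therefore yield a constant $\eta>0$ such that
\begin{equation}
\label{Ztail}
P\Big(\sup_{t\ge T}Z(t)\ge z\Bigm|\mathcal F_T\Big)\le Cz^{-3\eta},\qquad z>0.
\end{equation}

Each $t<m$ belongs to an interval $[T_s,T_{2s})$ with $s=2^lr_*\le M$, $l\ge0$, and there $M_t\le2C_0s$. Thus $Y\le M^{-2}+C\sum_sY_s$, where the sum is over these values of $s$ and
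\[
Y_s=\Big(\frac sM\Big)^2\sup_{t\ge T_s}\xi(t)\;\mathbf 1\Big\{\sup_{t\ge T_s}Z(t)\ge\frac{cM}s\Big\}.
\]
Lemma \ref{lem:mom} gives $E_T[G^{-3}]\le CG_M(\hat p(T))^{-3}$. By H\"older's inequality, \eqref{xi}, \eqref{Ztail} and the inequality $s^2G_s\le M^2G_M$,
\[
E_T\Big[\frac{Y_s^2}G\Big]\le C\Big(\frac sM\Big)^{4+\eta}\frac{G_s(\hat p(T))^2}{G_M(\hat p(T))}\le C\Big(\frac sM\Big)^\eta G_M(\hat p(T)).
\]
Since $G_M$ is convex, the norm of $Y_s/G$ in $L^2(Q_m)$ is at most $C(s/M)^{\eta/2}$. These norms have a bounded sum, and $M^{-2}\le2G$.
\end{proof}

\begin{lemma}
\label{lem:growth}
For the index design, uniformly in $0\le t\le m$,
\[
\nu_k(M_t/M)^{5/3}\lesssim N_k(t)\lesssim1+\nu_k(M_t/M)^{1/3}.
\]
\end{lemma}

\begin{proof}
Given $t$, put $s=\max(r_*,M_t/C_0)$, so that $T_s\le t$. We claim that $Z(t)\lesssim(M/M_t)^{2/3}$. By (F1), the coordinates $k\ne i$ contribute a factor bounded in probability, which settles the case $\alpha>1$. If $\alpha\le1$, then $\hat h_i\gtrsim1$ at all times, and \eqref{Ts} gives $g_i(T_s)\le Cs^{-2/3}$. Hence $N_i(t)\gtrsim M_t^{2/3}$. By (F3),
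\[
Z(t)\lesssim1+\frac1{p_iN_i(t)}\lesssim(M/M_t)^{2/3}.
\]
The upper bound in the lemma now follows from \eqref{sel} at the last selection of $k$ before $t$. For the lower bound, \eqref{Ts}, \eqref{bias} and \eqref{ratio} give
\[
N_k(t)\ge N_k(T_s)\ge\frac{s\tilde\sigma_k(T_s)}{\tilde S(T_s)}\ge\frac{csw_k}{Z(T_s)}\gtrsim\nu_k(s/M)^{5/3}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{th1}
For every coherent system the following expansions hold as $m\to\infty$. If $\alpha>1$, the function $\Phi$ of \eqref{Phi} is integrable and
\[
R_m^*=\frac{E[S^2]}m+\frac{E[\Phi]-rE[S^2]}{m^2}+o\Big(\frac1{m^2}\Big).
\]
If $\alpha=1$, then
\[
R_m^*=\frac{E[S^2]}m+\bigg(\sum_{f\ \mathrm{critical}}\frac{E[S_f^2]}{6\beta_{i(f)}}+o(1)\bigg)\frac{\log m}{m^2}.
\]
In both cases the risk of the index design has the same expansion, for every $\psi$ satisfying \eqref{adm}.
\end{theorem}

\begin{proof}
If $\alpha>1$, the bound $|\Phi|\le C/u$ gives integrability and $M^2E[G\Psi]\to E[\Phi]$. If $\alpha=1$, \eqref{mass} gives $E[G\Psi]/\rho_m\to\sum_fE[S_f^2]/(6\beta_{i(f)})$. By \eqref{exact}, it suffices to prove $E[\ell]\ge E[G\Psi]-o(\rho_m)$ for optimal designs and $E[\ell]\le E[G\Psi]+o(\rho_m)$ for the index design.

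An optimal design is at least as good as the index design, so it has $E[\ell]\le C\rho_m$ by Lemma \ref{lem:dom}. Lemma \ref{lem:coer} and \eqref{jensen} then show, for every $\alpha$, that
\begin{equation}
\label{opt}
E[L]=E[d]=O(\rho_m)\quad\text{for optimal designs.}
\end{equation}
Lemma \ref{lem:local} gives $\ell/G\ge\Psi-o_P(1)$. The negative part of $\ell/G$ is at most $C\hat G/G$, which is uniformly integrable under $Q_m$. The lower bound follows.

For the index design we show that
\begin{equation}
\label{small}
\mathcal D(\bar\sigma)=o_P(G).
\end{equation}
Fix $0<\varepsilon<\theta\le1$. By Lemma \ref{lem:growth}, $N_k(t)\asymp\nu_k$ on $[\varepsilon m,m]$. Since $v_k\nu_k\to\infty$ for all $k$, (F2), \eqref{ratio} and \eqref{bias} give $\tilde\sigma_k(t)/\sigma_k\to1$ uniformly there. By the same lemma, the lower limit of the probability that every component is selected in $[\varepsilon m,\lfloor\theta m\rfloor)$ tends to $1$ as $\varepsilon\to0$. On that event \eqref{track} gives $\lambda N_k(\lfloor\theta m\rfloor)=\sigma_k(1+o_P(1))$. Summing over $k$ to eliminate $\lambda$, and letting $\varepsilon\to0$, we find
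\[
N_k(\lfloor\theta m\rfloor)/\nu_k\to\theta\quad\text{in probability.}
\]

Let now $\theta_m\uparrow1$ slowly enough, and put $t_0=\lfloor\theta_mm\rfloor$. Then every component is selected in $[t_0,m)$ with probability tending to $1$, and $N_k(t)/\nu_k\to1$ uniformly on $[t_0,m]$. Apply the second part of (F2), then \eqref{lip} with base point $\hat p(m)$, and then \eqref{bias} and \eqref{ideal}. This gives
\[
\max_{t_0\le t\le m}\frac{(\tilde\sigma_k(t)-\bar\sigma_k(m))^2}{N_k}=o_P(G).
\]
With $\lambda=\min_{t_0\le t<m}\Lambda(t)\lesssim1/M$, \eqref{track} yields $\sum_k(\bar\sigma_k-\lambda N_k)^2/N_k=o_P(G)$. This proves \eqref{small}.

By Lemma \ref{lem:local}, $\ell/G=\Psi+o_P(1)$. The event $\mathcal E=\{|\ell|\le(1+\sup|\Psi|)\hat G\}$ belongs to $\mathcal F_m$, and $Q_m(\mathcal E)\to1$. By \eqref{jensen}, $E[\ell;\mathcal E]=E[G\Psi]+o(\rho_m)$. By Lemma \ref{lem:dom},
\[
E[\ell;\mathcal E^c]\le E[d;\mathcal E^c]=E[L;\mathcal E^c]=o(\rho_m).
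\]
This proves the upper bound.
\end{proof}

\begin{remark}
\label{rem:ps}
Consider a parallel-series system with component reliabilities $p_{ij}$ and subsystem reliabilities $P_i=1-\prod_jq_{ij}$. Then
\[
S=\sum_i\Sigma_i\prod_{l\ne i}P_l,\qquad\Sigma_i=\sum_j\sqrt{p_{ij}q_{ij}}\prod_{l\ne j}q_{il}.
\]
The first order constant stated in \cite[Theorem 3.1]{btt} is obtained from $E[S^2]$ by replacing each $\Sigma_i$ with $(E\Sigma_i^2)^{1/2}$. This ignores the dependence between $\Sigma_i$ and $P_i$, and it can err in either direction. For two components in series with uniform priors it gives $7/36\approx0.194$, whereas
\[
R_m^*=\Big(\frac19+\frac{\pi^2}{128}\Big)\frac1m+(1+o(1))\frac{\log m}{18m^2},
\]
with leading constant about $0.188$. With $\mathrm{Beta}(1,2)$ priors it gives $5/54\approx0.093$. No design attains that value, since then $\alpha=2$ and $E[S^2]=1/18+9\pi^2/2048\approx0.099$.
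\end{remark}

\section{Extension to priors with exponent smaller than one}
\label{s3}
\subsection{Preliminaries}
Assume now that $\alpha<1$. The excess risk comes from a component whose reliability is within order $m^{-2/3}$ of $0$ or $1$. Such a component is tested about $m^{2/3}$ times and shows its rare outcome a bounded number of times. This leads to a Poisson problem.

Under $\mathbf P_x$, let $\Pi$ be a Poisson process of rate $x$. Put $\mathcal L(x,t)=(\sqrt x-t)^2/t$, with $\mathcal L=\infty$ for $t=0$ and $t=\infty$, and define
\begin{equation}
\label{kappa}
\kappa(\alpha)=\inf_\tau\int_0^\infty\mathbf E_x[\mathcal L(x,\tau)]\,x^{\alpha-1}dx.
\end{equation}
The infimum is over stopping times of $\Pi$, which may use an independent randomization whose law is free of $x$. For $K>1$, let $\kappa_K(\alpha)$ be the same infimum with $\mathcal L$ replaced by $\mathcal L_K=\min(\mathcal L,K)$ and the integral restricted to $[1/K,K]$.

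For $A>0$, let $(A_t)_{t\ge1}$ start from $A_1=A$ and jump by one at rate $A_t/t$. Define
\begin{equation}
\label{psi}
\psi^*(A)=\sup_\tau\frac{E\int_1^\tau A_tt^{-3}dt}{E[\tau-1]},
\end{equation}
where $\tau\ge1$ runs over bounded stopping times with $E\tau>1$. This function depends neither on the system nor on the prior.

\begin{lemma}
\label{lem:poisson}
We have $A\le\psi^*(A)\le A+\frac14+\frac1{48A}$. The infimum \eqref{kappa} is positive and is attained by
\[
\tau^*=\inf\{t>0:\ t^3\ge\psi^*(\alpha+\Pi_t)\}.
\]
Moreover $\kappa_K(\alpha)\uparrow\kappa(\alpha)$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Letting $\tau\downarrow1$ gives $\psi^*(A)\ge A$. For the upper bound, put $y_t=A_t/t^3$ and $\varphi(y)=(y-A)_+^2/(4A)$. With $\epsilon=t^{-3}\le1$, the drift of $t\varphi(y_t)$ at $y_t=y$ is
\[
\varphi(y)+y\Big[\frac{\varphi(y+\epsilon)-\varphi(y)}\epsilon-3\varphi'(y)\Big].
\]
If $y<A$, this is at most $1/4$. If $z=y-A\ge0$, it is at most $\frac14-z+(z-3z^2)/(4A)$. In both cases it is at most $A+\frac14+\frac1{48A}-y$. Since $\varphi(y_1)=0$ and $\varphi\ge0$, Dynkin's formula gives the upper bound on $\psi^*$. It follows that $\alpha^{1/3}\le\tau^*<\infty$ almost surely.

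Under the prior measure $x^{\alpha-1}dx$, the posterior of $x$ at time $t>0$ is gamma with shape $A_t=\alpha+\Pi_t$ and rate $t$. Thus $A_t$ jumps at rate $A_t/t$. Put $t_*=\alpha^{1/3}$. Postponing a stop from $\tau\in(0,t_*)$ to $t_*$ changes the posterior expected loss by
\[
(t_*-\tau)\Big(1-\frac{A_\tau}{\tau^2t_*}\Big)\le0.
\]
We may therefore assume $\tau\ge t_*$ and condition on the history at $t_*$ and on the randomization. From the state $(A,t)$, the largest expected saving over stopping at once is
\[
W(A,t)=\sup_{\tau\ge t}E\int_t^\tau(A_ss^{-3}-1)\,ds.
\]
Here $E\int_t^\infty A_ss^{-3}ds=A/t^2<\infty$, and bounded stopping times suffice by monotone convergence. Rescaling time by $t$ shows that $W(A,t)=0$ exactly when $t^3\ge\psi^*(A)$.

With a finite horizon $H$ the reward process is continuous and has an integrable supremum. Hence the first time $\tau_H$ at which the corresponding value $W_H$ vanishes is optimal \cite[Theorem 2.2]{ps}. As $H\uparrow\infty$ we have $W_H\uparrow W$ and $\tau_H\uparrow\tau_\infty\le\tau^*$. By Fatou's lemma, $\tau_\infty$ is optimal for $W$. An optimal rule cannot stop where $W>0$, so $\tau_\infty=\tau^*$. Its cost is positive because $\tau^*\ge t_*>\sqrt x$ for small $x$.

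The last assertion uses the compactness argument of Baxter and Chacon \cite{bc}. Represent a randomized stopping time by $F_t=P(\tau\le t\mid\Pi)$. These are exactly the adapted, right-continuous, nondecreasing processes with values in $[0,1]$. They form a bounded convex subset of $L^\infty(dt\otimes\mathbf P_1)$ that is closed under almost everywhere convergence, and hence weak$^*$ compact. We have
\[
\mathbf E_x[\mathcal L_K(x,\tau)]=K-\int_0^\infty\partial_t\mathcal L_K(x,t)\,\mathbf E_1\big[x^{\Pi_t}e^{(1-x)t}F_t\big]\,dt.
\]
For $x\in[1/K,K]$ the derivative is bounded and vanishes outside a fixed compact subset of $(0,\infty)$. The truncated costs are therefore weak$^*$ continuous in $F$. They increase pointwise to the cost in \eqref{kappa}, so by compactness their minima increase to its minimum.
\end{proof}

\subsection{The Bayes risk near a critical face}
The term $I$ need not be negligible now, since a design may neglect other components whose importance vanishes on the face. The next lemma shows that the losses of these components compensate for it.

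\begin{lemma}
\label{lem:face}
For every design and every $i$,
\[
\ell\ge d_i-C\Big(\frac gM+\sqrt{\frac{dg}M}\Big)\sum_{k\ne i}\hat v_k^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $I_k=\sum_{D\ni k,\,|D|\ge2}c_D$, so that $I\le\sum_{k\ne i}I_k$. By \eqref{pair}, $I_k\le Cg_kg$. We also have $I_k\le U_k/N_k$, while expanding the square in $L_k$ gives $d_k\ge U_k/N_k-C\hat h_k/M$. Hence
\[
I_k-d_k\le Cg_k\min(g,N_k/M).
\]
Now use \eqref{tri}, and note that the minimum is at most $g$ and at most $\sqrt{gN_k/M}$.
\end{proof}

Fix a critical face $f=\{p_i=0\}$. On $\mathcal C_f$ put
\[
\delta=(S_f/h_i)^{2/3},\qquad\Delta=\delta M^{-2/3},\qquad p_i=1-e^{-x\Delta},\qquad\tau_m=\Delta N_i(m).
\]
Both $\delta$ and $\Delta$ are functions of $p_{-i}$ alone. Given $p$, take a Poisson process $\Pi$ of rate $x$, and realize the $l$th outcome of component $i$ as the indicator that $\Pi$ jumps in $((l-1)\Delta,l\Delta]$. By \eqref{dens}, \eqref{mass} and Scheff\'e's lemma, the distribution of $(p_{-i},x,\Pi)$ under the measure $\rho_m^{-1}\mathbf 1_{\mathcal C_f}G\,dP$ converges in total variation to
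\begin{equation}
\label{limit}
\frac{\delta^\alpha x^{\alpha-1}}{\beta_i(1+\delta x)}\,P(dp_{-i})\,dx\,\mathbf P_x(d\Pi).
\end{equation}
In probability we have
\begin{equation}
\label{scale}
(1+\delta x)M^{4/3}G\to1,\qquad\frac{\sigma_i}{h_i\sqrt{x\Delta}}\to1,\qquad\frac{S}{Mh_i\Delta^{3/2}}\to1.
\end{equation}

\subsection{Second order optimality}
By Lemma \ref{lem:poisson}, $\psi^*$ satisfies \eqref{adm}. We use the design of Subsection \ref{ss:design} with $\psi=\psi^*$. Theorem \ref{th1} already covers this design when $\alpha\ge1$.

\begin{theorem}
\label{th2}
For every coherent system with $\alpha<1$ we have $0<\kappa(\alpha)<\infty$ and
\[
R_m^*=\frac{E[S^2]}m+\frac{\kappa(\alpha)\Theta+o(1)}{m^{(4+2\alpha)/3}},
\]
where
\[
\Theta=\sum_{f\ \mathrm{critical}}\frac1{\beta_{i(f)}}E\Big[h_{i(f)}^{(2-2\alpha)/3}S_f^{(4+2\alpha)/3}\Big]\in(0,\infty).
\]
The risk of the index design with $\psi=\psi^*$ has the same expansion.
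\end{theorem}

The upper bound rests on the fact that this design reproduces the rule $\tau^*$ near each critical face.

\begin{lemma}
\label{lem:conv}
For the index design with $\psi=\psi^*$, we have $\tau_m-\tau^*\to0$ in probability and
\[
L\le h_i^2\Delta^2\mathcal L(x,\tau^*)+o_P(G).
\]
\end{lemma}

\begin{proof}
Put $t_0=\lceil\varepsilon m\rceil$. Consider the event that every component is selected in $[t_0,m)$ and $\Delta N_i(t_0)<\alpha^{1/3}$. By Lemma \ref{lem:growth} and $\Delta\nu_i\asymp1$, the lower limit of its probability tends to $1$ as $\varepsilon\to0$. It suffices to argue on this event, with $\varepsilon$ fixed.

On $[t_0,m]$ we have $N_k(t)\asymp\nu_k$. By (F2), \eqref{lip}, \eqref{ideal} and \eqref{bias},
\[
(\tilde\sigma_k(t)-\sigma_k)^2\lesssim h_k\sqrt G.
\]
Let $\lambda=\min_{t_0\le t<m}\Lambda(t)$. Summing \eqref{track} over $k$ gives $\lambda M/S\to1$. For $k\ne i$ we have $h_k/\nu_k\lesssim1/M$, so \eqref{track} also gives
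\begin{equation}
\label{others}
(\sigma_k-\lambda N_k)^2/N_k\lesssim\sqrt G/M+M^{-2}=o_P(G).
\end{equation}

Since $\tau_m\lesssim1$, with probability tending to $1$ none of the intervals $((l-1)\Delta,l\Delta]$ used by the design contains two jumps of $\Pi$. Uniformly on $[t_0,m]$ we have $\hat h_i/h_i\to1$ and $\psi^*(B_i)/N_i\to1$. Put $H(s)=\psi^*(\alpha+\Pi_s)/s^3$. By \eqref{scale}, uniformly on $[t_0,m]$,
\begin{equation}
\label{H}
(J_i(t)/\lambda)^2=(1+o_P(1))\,H\big(\Delta(N_i(t)-r_i)\big).
\end{equation}
The function $H$ is right-continuous and strictly decreasing between jumps. Almost surely no jump occurs at one of the points $\psi^*(\alpha+l)^{1/3}$, $l\ge0$. Hence, for each $\gamma>0$, the infimum of $H$ on $(0,\tau^*-\gamma]$ exceeds $1$, and its supremum on some nondegenerate closed subinterval of $(\tau^*,\tau^*+\gamma)$ is less than $1$. By convergence in total variation to \eqref{limit}, these margins and the length of the subinterval are bounded away from zero in probability.

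At a time when $\Lambda=\lambda$ we have $J_i\le\lambda$. By \eqref{H}, it follows that $\tau_m\ge\tau^*-\gamma$ except on an event of vanishing probability. On the other hand, for each value $N_i(t_0),\dots,N_i(m)-1$ of $N_i$ there is a time in $[t_0,m)$ at which $i$ is selected, and then $J_i\ge\lambda$. Since $\Delta N_i(t_0)<\tau^*$, \eqref{H} gives $\tau_m\le\tau^*+\gamma$, again except on an event of vanishing probability. Thus $\tau_m-\tau^*\to0$. By \eqref{scale},
\[
(\sigma_i-\lambda N_i)^2/N_i=h_i^2\Delta^2\big(\mathcal L(x,\tau^*)+o_P(1)\big).
\]
Add \eqref{others} and use $L\le\sum_k(\sigma_k-\lambda N_k)^2/N_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The contribution of $f=\{p_i=0\}$ to $\Theta$ is $E[h_i^2\delta^{2+\alpha}]/\beta_i$. It is finite and positive because $h_i$ and $S_f$ are bounded and positive. By \eqref{exact} and $m^{-2}=o(\rho_m)$, we must identify the limit of $E[\ell]/\rho_m$.

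Consider first optimal designs. By \eqref{opt} and Lemma \ref{lem:coer}, $L,d,g^2\lesssim G\asymp M^{-4/3}$. Since also $S\sigma_i/M\asymp M^{-4/3}$, \eqref{theta} gives $N_i\asymp\nu_i$. Hence $\tau_m\asymp1$, and by \eqref{scale}
\begin{equation}
\label{Li}
L_i=h_i^2\Delta^2\mathcal L(x,\tau_m)+o_P(G).
\end{equation}
By (F3), $\hat p_i\asymp M^{-2/3}$. With (F1), this shows that $\hat G\asymp G$ and that $\hat p\in\mathcal C_f$ with probability tending to $1$. The error term in Lemma \ref{lem:face} is $O_P(M^{-3/2})=o_P(G)$. So, for fixed $\varepsilon>0$, the event
\[
\mathcal E_f=\{\hat p\in\mathcal C_f,\ \ell\ge d_i-\varepsilon\hat G\}\in\mathcal F_m
\]
satisfies $Q_m(\mathcal E_f\mid\mathcal C_f)\to1$. As $f$ runs over the critical faces these events are disjoint, and the $Q_m$-probability of their union tends to $1$. Outside the union use $\ell\ge-C\hat G$ and \eqref{jensen}. We obtain
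\begin{equation}
\label{low}
E[\ell]\ge\sum_{f\ \mathrm{critical}}E[L_{i(f)};\mathcal E_f]-C\varepsilon\rho_m-o(\rho_m).
\end{equation}

Fix $K>1$ and a compact set $\mathcal K\subset(0,1)^{n-1}$, and put
\[
X=h_i^2\Delta^2\mathcal L_K(x,\tau_m)\,\mathbf 1\{p_{-i}\in\mathcal K,\ 1/K\le x\le K\}.
\]
For large $m$ the event in braces lies in $\mathcal C_f$. The ratio $X/G$ is uniformly bounded, and $(X-L_i\mathbf 1_{\mathcal E_f})_+=o_P(G)$ by \eqref{Li}. Therefore $E[L_i;\mathcal E_f]\ge E[X]-o(\rho_m)$.

Condition on $p_{-i}$. The outcome sequences of the other components and the randomization of the design are then independent of $(x,\Pi)$. Given these, whether component $i$ is tested at most $l$ times is determined by its first $l$ outcomes: run the design until it ends or asks for outcome $l+1$. Thus $\tau_m$ is a randomized stopping time of $\Pi$. The conditional prior density of $x$ is $(1+o(1))\Delta^\alpha x^{\alpha-1}/\beta_i$, uniformly on $\mathcal K\times[1/K,K]$. Hence
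\[
\liminf_{m\to\infty}\frac{E[X]}{\rho_m}\ge\frac{\kappa_K(\alpha)}{\beta_i}E[h_i^2\delta^{2+\alpha};\,p_{-i}\in\mathcal K].
\]
Insert this in \eqref{low}. Let $\varepsilon\to0$, $K\to\infty$ and $\mathcal K\uparrow(0,1)^{n-1}$. By Lemma \ref{lem:poisson},
\[
\liminf_{m\to\infty}E[\ell]/\rho_m\ge\kappa(\alpha)\Theta.
\]
The left side is finite by \eqref{opt}, so $\kappa(\alpha)<\infty$.

For the index design we have $E[\ell]\le E[L]$, and $L/G$ is uniformly integrable under $Q_m$ by Lemma \ref{lem:dom}. The sets $\mathcal C_f$ of noncritical faces therefore contribute $o(\rho_m)$. For a critical face, Lemma \ref{lem:conv} and \eqref{scale} give
\[
L/G\le(1+\delta x)h_i^2\delta^2\mathcal L(x,\tau^*)+o_P(1).
\]
Truncate both sides at a constant, pass to the limit measure \eqref{limit}, and remove the truncation by uniform integrability. Since $\tau^*$ attains \eqref{kappa},
\[
\limsup_{m\to\infty}\frac{E[L;\mathcal C_f]}{\rho_m}\le\frac{\kappa(\alpha)}{\beta_i}E[h_i^2\delta^{2+\alpha}].
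\]
Summing over the critical faces completes the proof.
\end{proof}

\section{Conclusion}
Theorems \ref{th1} and \ref{th2} give the first two terms of the optimal Bayes risk for every coherent system and all independent beta priors, and the index design with $\psi=\psi^*$ attains both terms in every case. The order of the second term depends only on the behaviour of the prior at the active faces. In particular, for uniform or Jeffreys priors no design comes within $O(m^{-2})$ of $E[S^2]/m$. We have no closed form for the constant $\kappa(\alpha)$, which is the same for all systems. We also leave open whether the same constants can be reached with a bounded number of stages.

\end{document}
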